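# The Local Basin of Simple Critical Multipliers for the Least Squares Iterative Method with Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the least squares iterative method converges to a critical Lagrange multiplier. The problem is assumed to be four times continuously differentiable, and the starting point is near a simple critical multiplier. To first order, the starting points attracted to critical multipliers form an explicit double wedge. Its density is at least $\arccos(1/3)/\pi=0.3918\ldots$ and less than $1/2$, and both bounds are sharp. The wedge is the same for Sok's iteration in two or more variables and for every Levenberg–Marquardt method whose damping is bounded and at least proportional to the residual. Inside the wedge, the error of Sok's iteration has exact order $k^{-1/2}$. Outside it, the iteration converges linearly to a noncritical multiplier.

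## 1. Introduction

Sok [10] solved equality constrained problems by taking gradient steps on the squared residual of the Lagrange system. He proved local linear convergence when the constraint gradients are independent and the Hessian of the Lagrangian is positive definite. If the gradients are dependent, the multipliers form an affine set, and some of them may be critical. This paper asks how often the iteration selects a critical one.

Izmailov and Solodov [7] studied the attraction of Newton-type methods to critical multipliers. Uskov [11] and Izmailov and Uskov [8] proved attraction for Newton's method on fully quadratic problems.

The closest earlier result is that of Izmailov, Kurennoy and Solodov [6], which builds on Griewank [5] and was extended to constrained equations in [4]. Under 2-regularity, they found a star-like domain that is attracted to a critical solution. Their theory covers Levenberg–Marquardt steps that are small perturbations of Newton steps.

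Gradient steps are not of that kind. Near a critical multiplier, neither are Levenberg–Marquardt steps with damping proportional to the residual, a standard choice [3]. Moreover, 2-regularity fails at a simple critical multiplier whenever the multiplier set has dimension two or more.

Here the basin of these methods is found to first order, for multiplier sets of any dimension. Between 39.18% and 50% of the nearby starting points lead to a critical multiplier, however the objective and constraints are scaled. To my knowledge, neither the basin nor a universal bound on its density was known. The result depends on the structure of the Lagrange system: the Appendix gives a 2-regular equation whose gradient basin has measure zero.

Three known ideas are used. They are the study of gradient trajectories through a leading homogeneous form [9], the separation of fast and slow directions at a degenerate minimum [2], and the estimation of path length by a decreasing function [1].

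## 2. Problems with Degenerate Equality Constraints

The problem is

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^4$. Write

$$\nu=(x,\lambda),\qquad L(\nu)=f(x)+\lambda^Tg(x),\qquad Y=\nabla L,\qquad A=\nabla^2L .$$

Fix $\bar\nu=(\bar x,\bar\lambda)$ with $Y(\bar\nu)=0$, and put

$$B=g'(\bar x),\qquad N=\{0\}\times\ker B^T,\qquad d=\dim N,\qquad S=\bar\nu+N .$$

Thus $S$ consists of the pairs $(\bar x,\lambda)$ in which $\lambda$ is a multiplier.

The multiplier $\bar\lambda$ is *critical* if some $\xi\ne0$ satisfies $B\xi=0$ and $L_{xx}(\bar\nu)\xi\in\operatorname{range}B^T$. Equivalently, $\ker A(\bar\nu)$ is larger than $N$. A critical multiplier will be called *simple* if

1. the vector $\xi$ is unique up to a scalar factor, and
2. $g''(\bar x)[\xi,\xi]\notin\operatorname{range}B$.

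Condition 2 forces $d\ge1$. The two conditions say that the determinant of $L_{xx}$ reduced to $\ker B$, as a function on $S$, vanishes at $\bar\nu$ with nonzero gradient. They are assumed from now on.

For $e\in S$, the matrix $A(e)$ annihilates $N$ and depends affinely on $e$. By condition 1, zero is a simple eigenvalue of $A(\bar\nu)$ on $N^\perp$. It continues to an analytic eigenvalue $\mu(e)$, with analytic unit eigenvector $u(e)\in N^\perp$. The derivative of $\mu$ along $\eta\in N$ is $L'''(e)[u,u,\eta]$. By condition 2, we may therefore write

$$\nabla\mu=\gamma w,\qquad \gamma>0,\quad w\in N,\quad \|w\|=1 .$$

Near $\bar\nu$, the points of $S$ with critical multiplier form the analytic hypersurface $\Sigma=\{\mu=0\}$ of $S$, with normal $w$. If $d=1$, then $\Sigma=\{\bar\nu\}$. On $\Sigma$ define

$$a=\frac{L'''[u,u,u]}{2\gamma},\qquad z_\pm=\frac{-a\pm\sqrt{a^2+2}}2 , \tag{2.2}$$

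choosing the sign of $u$ so that $a(\bar\nu)\ge0$. For $a>-1/2$, the numbers $-2a,z_-,z_+$ in increasing order are

$$\zeta_1=\min(-2a,z_-),\qquad \zeta_2=\max(-2a,z_-),\qquad \zeta_3=z_+ . \tag{2.3}$$

Note that $\zeta_1=-2a$ exactly when $a\ge1/2$.

## 3. Derivation of the Planar Model

The methods considered for minimizing $\|Y\|^2$ have the form

$$\nu_{k+1}=\nu_k-\bigl(\kappa A(\nu_k)^2+\sigma_kI\bigr)^{-1}A(\nu_k)Y(\nu_k). \tag{3.1}$$

One of the following rules, with fixed positive constants, is required near $\bar\nu$.

- **(G)** $\kappa=0$ and $\sigma'\le\sigma_k\le\sigma''$, where $2\sigma'>\|A(\bar\nu)\|^2$ in the spectral norm.
- **(LM)** $\kappa=1$ and $c_0\|Y(\nu_k)\|\le\sigma_k\le\sigma''$.

**Algorithm**

Step 1. Choose $\nu_0$ and set $k=0$.

Step 2. If $Y(\nu_k)=0$, stop and keep the sequence constant. Otherwise choose any $\sigma_k$ allowed by the rule.

Step 3. Compute $\nu_{k+1}$ from (3.1), increase $k$, and return to Step 2.

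Sok's iteration has $\kappa=0$ and $\sigma_k=\|A(\nu_k)\|_E^2/\alpha$, where $\|\cdot\|_E$ is the Frobenius norm and $0<\alpha<2$. It satisfies (G) near $\bar\nu$ if $A(\bar\nu)\ne0$. By condition 1, this is automatic for $n\ge2$. Rule (LM) includes $\sigma_k=\|Y(\nu_k)\|^\tau$ for $0\le\tau\le1$.

Put $\psi(\ell)=\ell/(\kappa\ell^2+\sigma)$, so that the step is $-\psi(A)Y$.

At a point of $\Sigma$, the kernel of $A$ is the orthogonal sum of $\mathbb Ru$, $\mathbb Rw$ and the tangent space of $\Sigma$. Since $L$ is affine in $\lambda$, we have $L'''[\,\cdot\,,\eta,\eta']=0$ for $\eta,\eta'\in N$. Hence the cubic Taylor term of $L$ on the kernel depends only on the coordinates $v=(t,y)$ along $u$ and $w$. It equals

$$\hat L(v)=\gamma\Bigl(\frac{at^3}3+\frac{t^2y}2\Bigr),\qquad\text{with Hessian}\qquad \hat A=\gamma\begin{pmatrix}2at+y&t\\t&0\end{pmatrix}. \tag{3.2}$$

This Hessian has rank at most two on a kernel of dimension $d+1$, which is why 2-regularity fails for $d\ge2$.

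Since $\nabla\hat L=\frac12\hat Av$, the iteration for $\hat L$ is the *planar step*

$$\hat v=(\hat t,\hat y)=v-\tfrac12\hat A\psi(\hat A)v . \tag{3.3}$$

For $t\neq0$, put

$$z=\frac yt,\qquad b=2a+z,\qquad s=\frac{\sigma}{\gamma^2t^2},\qquad J=\begin{pmatrix}b&1\\1&0\end{pmatrix}.$$

The identity $J^4=(b^2+2)J^2-I$ gives

$$\hat v=v-\frac{\kappa I+sJ^2}{2D}\,v,\qquad D=\kappa^2+\kappa s(b^2+2)+s^2 . \tag{3.4}$$

As $J^2v=t(1+b^2+bz,\;b+z)$, it follows that

$$t\hat y-y\hat t=\frac{st^2}{D}\chi(z),\qquad \chi(z)=(z+2a)\bigl(z^2+az-\tfrac12\bigr)=\prod_{i=1}^3(z-\zeta_i). \tag{3.5}$$

The direction in which $v$ turns is thus independent of $\kappa$ and $\sigma$. Also, $\chi$ always has three real roots, and $z_+z_-=-1/2$ for every problem. These facts lead to the common basin and the universal bounds.

## 4. Theoretical Basis of the Density Formula

With all quantities evaluated at $\bar\nu$, define

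$$\Xi(\omega)=\langle\omega,w-\zeta_1u\rangle\,\langle\omega,w-\zeta_3u\rangle,\qquad \Omega=\arctan\zeta_3-\arctan\zeta_1 . \tag{4.1}$$

**Theorem 4.1.** *Let $f,g$ be of class $C^4$, let $\bar\lambda$ be a simple critical multiplier, and let (G) or (LM) hold. Let $K$ be a compact set of unit vectors on which $\Xi\neq0$. There are $R_0,C>0$ such that, for $\omega\in K$ and $0<R<R_0$, the iterates from $\nu_0=\bar\nu+R\omega$ stay within $CR$ of $\bar\nu$ and converge to a point $\nu_*=(\bar x,\lambda_*)\in S$. Moreover:*

*(i) If $\Xi(\omega)<0$, then $\lambda_*$ is critical. Suppose also that $\sigma_k/\|Y(\nu_k)\|^\tau$ stays between positive constants for some $0\le\tau<1$. Then $\|x_k-\bar x\|$ and $\|\nu_k-\nu_*\|$ have exact order $k^{-1/(2-2\tau)}$. Rule (G) falls under $\tau=0$.*

*(ii) If $\Xi(\omega)>0$, then $\lambda_*$ is noncritical, and the convergence is at least R-linear.*

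*(iii) In the ball of radius $R$ about $\bar\nu$, the proportion of starting points that lead to a critical multiplier tends to $\Omega/\pi$ as $R\to0$, in both inner and outer volume. This limit satisfies*

$$\frac{\arccos(1/3)}{\pi}\le\frac\Omega\pi<\frac12 ,$$

*and every value in this range occurs.*

The proof rests on Lemmas 4.1, 4.2 and 4.3, for which some notation is needed. All points lie in a sufficiently small neighborhood of $\bar\nu$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such factors. A superscript $+$ refers to the next iterate, and $\Delta=\nu^+-\nu$.

Call an eigenvalue of $A(\nu)$ *small* if it is one of the $d+1$ eigenvalues near zero, and *large* otherwise. The corresponding spectral projectors $P_0$ and $P_1$ are Lipschitz functions of $\nu$. Put $Y_j=P_jY$ and $\rho=\|Y_1\|$. Under either rule, there is $q<1$ such that

$$\begin{gathered}c\|Y\|\le\sigma\le C,\qquad 0\le\ell\psi(\ell)\le1\ \text{ for small }\ell,\\ |1-\ell\psi(\ell)|\le q\ \text{ and }\ |\psi(\ell)|\le C\ \text{ for large }\ell .\end{gathered} \tag{4.2}$$

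Also $\|\Delta\|\le C\|Y\|^{1/2}$, so the step is short. Since $Y^+=Y+A\Delta+O(\|\Delta\|^2)$ and $P_j^+=P_j+O(\|\Delta\|)$, we obtain

$$Y_j^+=(I-A\psi(A))Y_j+O\bigl(\|\Delta\|(\|\Delta\|+\|Y\|)\bigr),\qquad j=0,1 . \tag{4.3}$$

Let $\tilde\nu$ be the point of $\Sigma$ nearest to $\nu$. Then

$$\nu=\tilde\nu+tu+yw+p,\qquad p\in\operatorname{range}A(\tilde\nu).$$

Here and below, $u,w,a,\gamma,\zeta_i$ and the planar step are taken at $\tilde\nu$. The coordinates $t,y$ are smooth functions of $\nu$, and on $\Sigma$ their gradients are $u,w$. Put $v=(t,y)$, identified with $tu+yw$, and $r=\|v\|$. Taylor's formula gives $Y_1=A(\tilde\nu)p+O(r^2+\|p\|^2)$, and hence

$$\|p\|\le C(\rho+r^2). \tag{4.4}$$

**Lemma 4.1.** *Let $\varepsilon>0$ be sufficiently small. If an iterate sufficiently near $\bar\nu$ has $r>0$ and $|t|+\rho\le\varepsilon r$, then the remaining path has length at most $r$. It converges at least R-linearly to a point of $S$ with noncritical multiplier.*

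**Proof.** Let $r_*$ be the value of $r$ at this iterate, and let $e_*=\tilde\nu+yw\in S$. Since $|y|\ge r_*/2$, we have $|\mu(e_*)|\asymp r_*$. By (4.4), the iterate is within $C(\varepsilon+r_*)r_*$ of $e_*$.

Consider any $\nu$ with $Y\ne0$ in the ball of radius $\beta r_*$ about $e_*$, where $\beta$ is a small constant. Let $e$ be its orthogonal projection on $S$, and put $X=\nu-e$ and $\delta=\|X\|\le\beta r_*$. Then

$$|\mu(e)|\asymp r_*,\qquad A=A(e)+O(\delta),\qquad Y=AX+O(\delta^2).$$

So one small eigenvalue $\ell$ of $A$ has $|\ell|\asymp r_*$, and the other $d$ are $O(\delta)$. Split $Y_0=Y'+Y''$ accordingly. Then

$$\rho\le C\delta,\qquad \|Y'\|\le Cr_*\delta,\qquad \|Y''\|\le C\delta^2 .$$

The projector for the last $d$ eigenvalues is within $C\delta/r_*$ of the projector on $N$, and $X\perp N$. Estimating the three spectral components of $X$ gives $\delta\le C(\rho+\|Y'\|/r_*)+C\beta\delta$. For small $\beta$, therefore,

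$$\delta\asymp\rho+\|Y'\|/r_*\asymp\Psi,\qquad\text{where }\ \Psi=\rho+\|Y_0\|/r_* . \tag{4.5}$$

In particular, $\sigma\ge c\|Y\|\ge cr_*\delta$.

Put $\vartheta=r_*^2/(r_*^2+\sigma)$. Then $\ell\psi(\ell)\asymp\vartheta$ and $\delta^2/\sigma\le C\min(1,r_*^2/\sigma)\le C\vartheta$. Consequently

$$\|\Delta\|\le C(\rho+\vartheta\delta+\delta^3/\sigma)\le C(\rho+\vartheta\delta).$$

The operator $I-A\psi(A)$ reduces $\rho$ by at least $(1-q)\rho$. It reduces $\|Y_0\|^2$ by at least $c\vartheta\|Y'\|^2$, and hence $\|Y_0\|$ by at least $c\vartheta\|Y'\|^2/(r_*\delta)$. By (4.5), either $\rho\ge c\delta$ or $\|Y'\|\ge cr_*\delta$. In both cases the resulting reduction of $\Psi$ is at least $c(\rho+\vartheta\delta)$.

The remainders in (4.3) add at most $C\|\Delta\|\delta/r_*\le C\beta(\rho+\vartheta\delta)$. Fixing $\beta$ small enough, we get

$$\Psi^+\le\Psi-c(\rho+\vartheta\delta)\le\Psi-c'\|\Delta\| .$$

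While the path stays in the ball, its length is thus at most $C(\varepsilon+r_*)r_*$. For small $\varepsilon$ and $r_*$, induction shows that it never leaves the ball. Since $\vartheta\ge cr_*^2$, the quantity $\Psi$ decreases geometrically, and so does the remaining length. The limit lies in $S$ and has $|\mu|\asymp r_*>0$. ∎

Fix such an $\varepsilon<1$, small enough that $\zeta_1\le y/t\le\zeta_3$ implies $|t|\ge2\varepsilon r$ throughout the neighborhood. Shrink the neighborhood so that $a\ge-\varepsilon/4$. For a fixed $\Lambda\ge1$, define

$$U=\{r>0,\ \ \rho\le\Lambda r,\ \ |t|+\rho>\varepsilon r\},$$

$$\theta=r^2/\sigma,\qquad E=\theta+\rho/r,\qquad W=r+\rho .$$

From now on, the constants and the neighborhood may depend on $\varepsilon$ and $\Lambda$.

**Lemma 4.2.** *In $U$ the following estimates hold, with a constant $q'<1$:*

$$\|Y\|\asymp\rho+r^2,\qquad \theta\le\frac{Cr^2}{\rho+r^2},\qquad E\le C, \tag{4.6}$$

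$$\|\Delta\|\le CrE,\qquad v^+=\hat v+O(r^{3/2}E),\qquad \rho^+\le q\rho+Cr^2E, \tag{4.7}$$

$$W^+\le(1-cE)W,\qquad r^+\ge r\max\bigl(\tfrac13,\,1-C\theta-Cr^{1/2}E\bigr), \tag{4.8}$$

$$\rho^+/r^+\le\max\bigl(q'\rho/r,\;Cr^{1/2}\bigr). \tag{4.9}$$

**Proof.** Put $X=\nu-\tilde\nu$, which is $O(r)$ by (4.4), and $F=L'''(\tilde\nu)[X]$. Let $Q$ be the orthogonal projector on $\ker A(\tilde\nu)$. Then

$$A=A(\tilde\nu)+F+O(r^2),\qquad Y=A(\tilde\nu)p+\tfrac12FX+O(r^3),\qquad P_0=Q+O(r).$$

Extended by zero, the matrix $\hat A$ of (3.2) equals $Q\,L'''(\tilde\nu)[v]\,Q$. Using $QA(\tilde\nu)=0$ and (4.4), we find

$$A_0:=P_0AP_0=\hat A+O(\rho+r^2),\qquad Y_0=\tfrac12\hat Av+O\bigl(r(\rho+r^2)\bigr). \tag{4.10}$$

Now $\|\hat Av\|\asymp|t|r$. Together with $\|Y\|\ge\rho$, this gives $C\|Y\|\ge\rho+|t|r-Cr^3$. In $U$ we have $\rho+|t|r\ge(\rho+\varepsilon r^2)/2$. Also $\|Y_0\|\le Cr^2$, and (4.6) follows.

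For symmetric matrices $M,M'$ we have $\|\psi(M)-\psi(M')\|\le\|M-M'\|/\sigma$. This is immediate for $\kappa=0$. For $\kappa=1$ it follows from the resolvent identity, because $\psi(M)$ is the real part of $(M+i\sqrt\sigma I)^{-1}$. Hence (4.10) yields

$$\Delta=-\tfrac12\hat A\psi(\hat A)v-\psi(A)Y_1+O\bigl(\theta(\rho+r^2)\bigr).$$

The first term is $O(\theta r)$ and the second is $O(\rho)$, so $\|\Delta\|\le CrE$. The components of the second term along $u$ and $w$ are $O(r\rho)$, because it lies in the range of $P_1$. The gradients of $t$ and $y$ equal $u+O(r)$ and $w+O(r)$ along the step. Therefore

$$v^+=\hat v+O(\theta\rho+r^2E).$$

By (4.6), $\theta\rho\le Cr^2$, so that

$$\theta\rho\le Cr\sqrt{\theta\rho}\le Cr^{1/2}(\theta r+\rho)=Cr^{3/2}E .$$

The bound on $\rho^+$ follows from (4.3). This proves (4.7).

The symmetric matrix $I-\frac12\hat A\psi(\hat A)$ has its spectrum in $[\frac12,1]$. Thus $\|\hat v\|\ge r\max(\frac12,1-C\theta)$, which gives the bound on $r^+$. Since $r^2\le C\sigma$, we also have

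$$r^2-\|\hat v\|^2\ge\tfrac12\langle v,\hat A\psi(\hat A)v\rangle\ge c\|\hat Av\|^2/\sigma\ge c\theta t^2 .$$

In $U$, either $|t|\ge\varepsilon r/2$ or $\rho\ge\varepsilon r/2$. In both cases $r-\|\hat v\|+(1-q)\rho\ge crE$. As $W\asymp r$, the errors in (4.7) can be absorbed, and (4.8) follows.

Finally, if $\rho\le r^{3/2}$, then $\rho^+/r^+\le Cr^{1/2}$. If $\rho>r^{3/2}$, then $\theta\le Cr^{1/2}$. In that case $r^+\ge(1-Cr^{1/2})r$ and $\rho^+\le(q+Cr^{1/2})\rho$. This proves (4.9). ∎

**Lemma 4.3.** *Let $\nu\in U$ and $|z|\le2/\varepsilon$, where $z=y/t$.*

*(a) The planar step turns $v$ through an angle with the sign of $\chi(z)$. The size of this angle lies between $c\theta|\chi(z)|$ and $\arcsin(1/3)$.*

*(b) If $z\ge\zeta_1$, then $\hat t/t\ge c$.*

*(c) If $\zeta_1<z<\zeta_3$, let $h$ be either of the gaps $z-\zeta_1$ and $\zeta_3-z$. Its value after the planar step satisfies $\hat h\ge h\max(c,\,1-C\theta h)$.*

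**Proof.** Here $s\asymp1/\theta\ge c$ and $D\asymp s^2$. The spectral bound in the preceding proof gives $\|\hat v-\frac34v\|\le r/4$, so the angle is at most $\arcsin(1/3)$. The rest of (a) follows from (3.5).

Next, $2ab\ge-1$ whenever $z\ge\zeta_1$. There are three cases:

- If $a\ge1/2$, then $b\ge0$.
- If $0\le a\le1/2$, then $z\ge-1$, so $2ab\ge2a(2a-1)\ge-1/4$.
- If $-\varepsilon/4\le a<0$, then $2ab=4a^2+2az\ge-1$.

Put $G=2D\hat t/(st)$. By (3.4),

$$G=2s+s^{-1}+3+2ab\quad(\kappa=1),\qquad G=2s-1-b^2-bz\quad(\kappa=0).$$

When $\kappa=0$, we have $s\ge c/r^2$, which is large. Hence in both cases $G\ge2ab+5\ge4$ and $G\asymp s$. This proves (b).

By (3.5), the new slope is $\hat z=z+2\chi(z)/G$. Thus

$$\frac{\hat z-\zeta_1}{z-\zeta_1}=1-\frac{2(z-\zeta_2)(\zeta_3-z)}G,\qquad \frac{\zeta_3-\hat z}{\zeta_3-z}=1-\frac{2(z-\zeta_1)(\zeta_2-z)}G . \tag{4.11}$$

Each ratio is at least $1-C\theta h$, where $h$ is the gap in its denominator.

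It remains to show that both numerators on the right of (4.11) are at most $2ab+4$. Each ratio is then at least $1/(2ab+5)\ge c$.

If $a\le1/2$, the numerators are at most $(\zeta_3-\zeta_1)^2/2=(a^2+2)/2\le9/8$, which suffices. If $a\ge1/2$, then $b=z-\zeta_1$. Moreover $\zeta_3-\zeta_2=a+2z_+$ and $\zeta_2-\zeta_1=a-z_+$. So both numerators are at most $2b(a+2z_+)$. Since

$$bz_+\le(2a+z_+)z_+=1-z_+^2<1,$$

this is at most $2ab+4$. ∎

We now prove Theorem 4.1.

**The two alternatives.** At $\nu_0=\bar\nu+R\omega$ we have

$$(t,y)=R\bigl(\langle\omega,u(\bar\nu)\rangle,\langle\omega,w(\bar\nu)\rangle\bigr)+O(R^2),\qquad \rho=O(R).$$

Thus $r\asymp R$ uniformly on $K$, and we can fix $\Lambda$ with $\rho\le\Lambda r$ at all these starting points. As long as the iterates remain in $U$, (4.7) and (4.8) give

$$\sum_{j\ge k}\|\Delta_j\|\le CW_k,\qquad \sum_{j\ge k}W_j^{1/2}E_j\le CW_k^{1/2}. \tag{4.12}$$

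They therefore stay within $CR$ of $\bar\nu$. By (4.8) and (4.9), the inequalities $r>0$ and $\rho\le\Lambda r$ persist. So either Lemma 4.1 applies at some index, or all iterates lie in $U$.

In the second case, $E\ge\theta\ge cW^2$, whence $W_k\to0$. By (4.12) and (4.4), the iterates converge to a point of $\Sigma$. Furthermore,

$$\rho_k/r_k\to0,\qquad \sum_k\theta_k=\infty . \tag{4.13}$$

The first statement follows from (4.9). If the second failed, (4.8) and (4.12) would keep $r_k$ away from zero.

We shall also use the fact that the $\zeta_i$ are Lipschitz functions of $\nu$. They therefore change by $O(rE)$ in each step taken from $U$.

**Proof of (i).** Let $\Xi(\omega)<0$. For small $R$, both gaps of Lemma 4.3(c) initially satisfy $h\ge W^{1/4}$. We show that this persists. The point then remains in $U$, by the choice of $\varepsilon$.

By (4.7) and Lemma 4.3(b), (c), there is a constant $c_1>0$ such that

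$$h^+\ge h\max(c_1,\,1-C\theta h)-CW^{1/2}E .$$

If $h\ge2W^{1/4}/c_1$, then $h^+\ge2W^{1/4}-CW^{1/2}\ge W^{1/4}\ge(W^+)^{1/4}$. If $W^{1/4}\le h<2W^{1/4}/c_1$, then for small $W$, with $c$ as in (4.8),

$$h^+\ge W^{1/4}-CW^{1/2}E\ge W^{1/4}(1-cE/4)\ge(W^+)^{1/4}.$$

Hence all iterates lie in $U$, and $\lambda_*$ is critical.

For the rate, first note that $\rho/r^2$ is bounded along the sequence. Indeed, (4.6)–(4.8) give

$$\rho^+\le q\rho+Cr^2,\qquad r^+\ge r\max\bigl(\tfrac13,\,1-Cr^2/\rho-Cr^{1/2}\bigr).$$

So $\rho/r^2$ decreases when it exceeds a sufficiently large constant. Otherwise its next value is bounded by another constant.

It follows that $\|Y\|\asymp r^2$ and $\theta\asymp r^{2-2\tau}$. Put $V=r-\rho$. For large $k$ we have $V\asymp W\asymp r$, and Lemma 4.2 gives

$$W^+\le W-cW^{3-2\tau},\qquad V^+\ge V-C\theta r\ge V-CV^{3-2\tau}.$$

Thus $W^{-(2-2\tau)}$ grows by at least a positive constant per step, and $V^{-(2-2\tau)}$ grows by at most a constant. Hence $r_k\asymp k^{-1/(2-2\tau)}$.

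By (4.12), $\|\nu_k-\nu_*\|\le Cr_k$. The $x$-component of $u$ is nonzero, since otherwise $u\in N$. As $|t|\asymp r$ and $p=O(r^2)$, we also get $\|x_k-\bar x\|\ge cr_k$ for large $k$. This proves (i).

**Proof of (ii).** Let $\Xi(\omega)>0$, and suppose that all iterates lie in $U$. Put $\phi_i=\arctan\zeta_i$, and let $\phi$ be the angle of the line through $v$, taken modulo $\pi$. Initially $\phi$ lies in the arc $(\phi_3,\phi_1+\pi)$. Let $h$ now denote its distance from the ends of that arc. Then $h_0$ is bounded below, uniformly for such $\omega\in K$ and small $R$. Note that

$$\phi_3\le\pi/4,\qquad \phi_1+\pi\ge\pi/2+c .$$

When $|z|\le2/\varepsilon$, Lemma 4.3 gives

$$\begin{aligned}\phi+c\theta|\chi(z)|&\le\hat\phi<\pi/2&&\text{if }\phi<\pi/2,\\ \pi/2-\arcsin(1/3)&\le\hat\phi\le\phi-c\theta|\chi(z)|&&\text{if }\phi>\pi/2.\end{aligned} \tag{4.14}$$

Since $\arcsin(1/3)<\pi/4$, both cases imply $\hat h\ge\min(h,c)$. By (4.7), $\phi^+=\hat\phi+O(r^{1/2}E)$.

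When $|z|>2/\varepsilon$ or $t=0$, membership in $U$ forces $\rho\ge\varepsilon r/2$. Then $\theta\le Cr$ and $E\ge c$, so $\phi^+=\phi+O(r^{1/2}E)$.

In every case, therefore, $h^+\ge\min(h,c)-Cr^{1/2}E$. By (4.12),

$$h_k\ge\min(h_0,c)-CW_0^{1/2},$$

which is a positive lower bound for small $R$.

By (4.13), $|z_k|\le2/\varepsilon$ for all large $k$. Thus $\phi_k$ eventually stays away from $\pi/2$, and $|\chi(z_k)|$ is bounded below. If $\phi_k<\pi/2$ at a sufficiently large index, then (4.14) gives $\phi_{k+1}\le\pi/2+o(1)$, and hence $\phi_{k+1}<\pi/2$. So $\phi_k$ eventually remains on one side of $\pi/2$.

By (4.14), it then moves in a fixed direction by at least $c\theta_k$ per step, apart from errors that are summable by (4.12). This is impossible in a bounded arc, since $\sum\theta_k=\infty$. Hence Lemma 4.1 applies at some index, which proves (ii).

**Proof of (iii).** The unit vectors with $\Xi=0$ form a null set. Exhaust their complement by compact sets $K$. By (i) and (ii), the limiting proportion is the fraction of the unit ball on which $\Xi<0$.

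The projection of the uniform distribution to the plane of $u,w$ is rotation invariant. In that plane, $\{\Xi<0\}$ consists of two opposite sectors of angle $\Omega$. The fraction is therefore $\Omega/\pi$.

Using $z_+z_-=-1/2$ and $1-2az_+=2z_+^2$, we obtain

$$\tan\Omega=\begin{cases}2\sqrt{a^2+2},&0\le a\le1/2,\\[3pt] \dfrac{2a+z_+}{2z_+^2},&a\ge1/2.\end{cases} \tag{4.15}$$

As $a$ increases, $z_+$ decreases to zero and $2a+z_+$ increases. Hence $\Omega$ increases continuously from $\arctan(2\sqrt2)=\arccos(1/3)$ toward $\pi/2$. Problem 2 in the Appendix realizes every $a\ge0$. This completes the proof. ∎

## 5. Conclusion

Near a simple critical multiplier, the outcome of the least squares iteration is governed by the binary cubic (3.2). The critical multipliers form a null subset of the multiplier set. Nevertheless, they attract a set of starting points of density at least $0.3918\ldots$ and less than $1/2$.

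The density depends only on the number $a$ in (2.2). It is unaffected by Sok's relaxation constant, and by the choice of damping within rule (LM). Rescaling $f$ or $g$ may change $a$, but it cannot move the density outside these bounds.

The theorem is local. It does not treat nonsimple critical multipliers, or starting directions on the two hyperplanes $\Xi=0$.

## Appendix (Worked Problems)

The numerical values below are calculated from (4.1).

**Problem 1 (two tangent circles).** Minimize $x_1$ subject to

$$\tfrac12\|x\|^2-x_1=0,\qquad \tfrac12\|x\|^2+x_1=0,\qquad x\in\mathbb R^2 .$$

The solution is $\bar x=0$, and the multipliers satisfy $\lambda_1-\lambda_2=1$. The only critical one is $(\frac12,-\frac12)$. It is simple, with $a=0$. The wedge is $|\lambda_1+\lambda_2|<|x_2|$, and its density is $\arccos(1/3)/\pi$.

**Problem 2 (all possible densities).** For $a\ge0$, minimize $\frac13ax_1^3+\frac12x_2^2$ subject to $\frac12x_1^2=0$. At the solution $\bar x=0$, the multiplier $\bar\lambda=0$ is simple critical. Here $\gamma=1$, and the number (2.2) is the given $a$.

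| $a$ | $0$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\Omega$ | $70.53^\circ$ | $71.57^\circ$ | $83.54^\circ$ | $88.63^\circ$ | $\to90^\circ$ |
| Density | $0.3918$ | $0.3976$ | $0.4641$ | $0.4924$ | $\to0.5$ |

**Problem 3 (the damping exponent one cannot be exceeded).** Take $f=0$ and $g(x)=x^2/2$ with $n=m=1$. In the variables $(t,y)=(x,\lambda)$, the iteration is exactly (3.4) with $a=0$ and $\gamma=1$.

Let $\kappa=1$ and $\sigma=\|Y\|^\tau$ with $\tau>1$. For bounded $z$ we have $s=O(r^{2\tau-2})$, and so $\hat v=\frac12v+O(r^{2\tau-1})$. The radius decreases geometrically, and the total change of $z$ is $O(r_0^{2\tau-2})$. On every ray with $t\ne0$, all sufficiently small starting points therefore converge to the critical solution. The density is one, so Theorem 4.1(iii) does not extend to any $\tau>1$.

**Problem 4 (2-regularity alone is not enough).** The Lagrange system of Problem 3 is $(ty,\,t^2/2)=0$. Doubling its second equation gives $(ty,\,t^2)=0$. This system is still 2-regular at the origin, but its Jacobian is no longer symmetric. The gradient iteration on half its squared residual, with step length $\beta>0$, is

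$$t^+=t(1-\beta y^2-2\beta t^2),\qquad y^+=y(1-\beta t^2).$$

Near the origin both factors lie in $(\frac12,1]$, and the first is at most $(1-\beta y^2)(1-\beta t^2)$. For $y\ne0$, it follows that

$$(t^+/y^+)^2\le(t/y)^2-\beta t^2 .$$

Hence $\sum t_k^2<\infty$, and $y_k$ has a nonzero limit. Locally, only the line $y=0$ is attracted to the critical solution, so the density is zero.
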